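# On the Samples, Memory and Passes Needed for Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately the value of a policy can be estimated from $n$ logged transitions by a procedure that holds $M$ bits and reads the log $K$ times in a fixed order. Suppose that Bellman backups are $\beta$-Hölder in dimension $d$ and that the logging distribution uniformly covers the transitions. Up to logarithmic factors, the minimax error is $n^{-1/2}+n^{-\beta/d}+(nMK)^{-\beta/(2\beta+d)}$, for every $\beta>0$, every $K$ and every $M\gtrsim\log^2 n$. The rate previously obtained for deep ReLU fitted Q-evaluation is thus the optimal rate with one pass and almost no memory. The parametric rate requires memory times passes of order $n^{d/(2\beta)}$, even when the logging distribution is known. The upper bound uses signed random walks through the log. The lower bound applies a two-party information inequality at every time scale of the log.

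## 1 Introduction

Off-policy evaluation (OPE) asks for the value of a policy when the only evidence is a log of past transitions. Fitted Q-evaluation (FQE) answers by training a network on that log repeatedly. It spends three resources: samples, bits for the weights, and passes over the data.

Anonymous (2020) studies FQE with quantized deep ReLU networks when Bellman backups are $\beta$-smooth in dimension $d$. That paper obtains error $\tilde O(n^{-\beta/(2\beta+d)})$ from a network with $n^{d/(2\beta+d)}$ weights. These are the natural error and size for learning the whole Q-function. The value, however, is one number. Does estimating it need a large model at all? What do more weights, or more passes over the same data, buy?

We answer both questions for all procedures with $M$ bits and $K$ passes. With $\kappa$ the coverage coefficient and $\bar n=n/\kappa$, the minimax error is

$$
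\tilde\Theta\Big(\bar n^{-1/2}+\bar n^{-\beta/d}+(\bar nMK)^{-\frac{\beta}{2\beta+d}}\Big).\tag{1}
$$

The first two terms are the limit with unrestricted computation. Until that limit is reached, samples, memory and passes matter only through their product. This has three consequences.

- The rate $n^{-\beta/(2\beta+d)}$ needs no network. One pass and $O(\log^2n)$ bits attain it.
- Any polynomial improvement needs polynomial memory or polynomially many passes. A network with $n^{d/(2\beta+d)}$ weights, trained for polylogarithmically many passes, cannot reach $n^{-1/2}$. No change of loss or debiasing step within the same budget helps.
- The obstruction comes from the dynamics. In a bandit with a known logging distribution, importance sampling attains $n^{-1/2}$ with one counter. For every positive discount factor, the product term persists even when that distribution is known.

**Outline.** Section 2 sets up the problem and reviews earlier work. Section 3 gives the algorithm and four propositions that combine into Theorem 1. Section 4 discusses its scope. The appendices contain the proofs.

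## 2 Background and Related Literature

### 2.1 Off-Policy Evaluation Problem

Consider a Markov decision process (MDP) with state-action space $\mathcal X=\mathcal S\times\mathcal A=[0,1]^d$, where $\mathcal S$ has dimension at least one. It has transition kernel $P$, rewards in $[-1,1]$ with mean $r(x)$, and discount factor $\gamma\in(0,1)$. Put $V_{\max}=1/(1-\gamma)$. The policy $\pi$ and its initial state-action distribution $\rho$ are known. Let $P^\pi(\cdot|x)$ be the law of the next state-action pair, and define

$$
\Gamma=\gamma P^\pi,\qquad T^\pi f=r+\Gamma f,\qquad v^\pi=\sum_{t\ge0}\rho\,\Gamma^tr .
$$

The log consists of $n$ i.i.d. transitions $(x_i,r_i,s_i')$, with $x_i$ drawn from an unknown distribution $\mu$. Drawing $a'\sim\pi(\cdot|s_i')$ gives a *successor* $(s_i',a')\sim P^\pi(\cdot|x_i)$.

**Additional Notations.** We write $\nu f=\int f\,d\nu$ and $[k]=\{1,\dots,k\}$. Positive constants $c,C$ depend only on $\beta,d,\gamma$ and may change between lines. A tilde hides powers of $\log n$. Information is measured in nats. The squared Hellinger distance is $d_H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. It satisfies $d_H^2\le\mathrm{TV}\le\sqrt2\,d_H$ and $d_H^2\le \mathrm{KL}$.

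### 2.2 Related Literature

Nguyen-Tang et al. (2022) analyze deep FQE in Besov spaces and account for the reuse of data across iterations. Ji et al. (2023) obtain the regression rate on manifolds. Wang et al. (2024) show that finite-horizon FQE with linear sieves attains $n^{-1/2}$ when $\beta>d$ and the logging densities are bounded above and below. These works give no lower bound on the memory or passes needed to estimate the value.

Quan and Lin (2022) study the memory needed to estimate a whole function in one pass. Crouch et al. (2016) study sample–space tradeoffs for i.i.d. streams. Diakonikolas et al. (2019) prove that one-pass uniformity testing on $k$ symbols needs $\Omega(k/(M\epsilon^2))$ samples. Our Proposition 3 is a bound of that form, for a related problem and any number of passes. Dagan and Shamir (2018) and Lovett and Zhang (2023) derive multi-pass bounds for other problems from communication complexity. To our knowledge, a joint characterization such as (1) is new for OPE.

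We borrow several tools. Stitching logged transitions into trajectories is due to Fonteneau et al. (2010). Our swap rule is the barycentric spanner construction of Awerbuch and Kleinberg (2004). Lemma 1 follows the method of Hadar et al. (2019), and Liu (2023) proves a closely related inequality for rare Bernoulli variables. Lemma 2 is due to Jayram (2009), in the form used by Braverman et al. (2016). We include proofs of both lemmas. The lower bound $\bar n^{-\beta/d}$ uses moment matching, which Zeng et al. (2024) apply to treatment effects with discrete covariates.

### 2.3 Bounded-Memory Procedures and Quantized Networks

An *$(M,K)$-procedure* reads the log from first to last, $K$ times. Between reads it holds only a state in $\{0,1\}^M$. Each new state is an arbitrary randomized function of the old state, the current transition, its position and the pass number. The output is a function of the final state. These rules may depend on $n,\rho,\pi,\beta,\gamma,\kappa$, and their running time is unrestricted.

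Consider FQE with $W$ weights of $O(\log n)$ bits each. Suppose it stores a constant number of networks, gradient accumulators and optimizer states, and trains by full-batch or cyclic minibatch updates. It is then an $(O(W\log n),K)$-procedure, where $K$ counts epochs over all Bellman iterations.

### 2.4 Regularity of the Regression Functions

Write $\beta=\beta_0+\zeta$ with $\beta_0$ an integer and $\zeta\in(0,1]$. The norm $\|g\|_{C^\beta}$ is the maximum of the sup norms of the derivatives of order at most $\beta_0$ and the $\zeta$-Hölder constants of those of order $\beta_0$. Put $\alpha=\min\{\beta,1\}$. Let $D$ be the number of monomials of degree at most $\beta_0$ in $d$ variables.

## 3 Policy Evaluation with Bounded Memory

### 3.1 Algorithm

To simulate a step from $x$, the algorithm waits for logged transitions that start near $x$. It combines them with signed weights that reproduce polynomials. Using signed weights at every step would make the variance exponential in the horizon, so each walk uses them at only a bounded number of steps.

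Fix an integer $J\ge1$ and set

$$
h=2^{-J},\qquad \delta=h^{\lceil\beta\rceil}/4,\qquad \Lambda=\lceil D\log_2(\sqrt D/\delta)\rceil,\qquad H=\lceil \beta J/(1-\gamma)\rceil,
$$
$$
b=\lceil\kappa(J+1)\Lambda h^{-\max\{\beta,d\}}\rceil,\qquad \Delta=\lceil\kappa H(J+1)\Lambda h^{-d}\rceil,\qquad N=\lfloor n/(8\Delta)\rfloor .
$$

Then $\Lambda,H\le CJ$, $\Delta\le Hb$ and $\gamma^H\le h^\beta$.

Let $c_j(x)$ be the dyadic cube of side $2^{-j}$ containing $x$. Let $\bar x$ be the lowest corner of $c_{\lceil\beta\rceil J}(x)$. For $0\le j\le J$, let $\phi_j(x)\in[0,1]^D$ list the $D$ monomials at $\bar x$, in coordinates that rescale $c_j(x)$ to the unit cube. A vector is *spanned* by a basis if its coefficients in that basis all lie in $[-2,2]$.

**Algorithm 1: Query$(x)$**

1. Open the levels $j=0,\dots,J$. Each has $D$ slots, initially holding the basis $\delta e_1,\dots,\delta e_D$ and no transitions.
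2. Read the next transition $(x_i,r_i,s_i')$. At each open level $j$ where $x_i\in c_j(x)$ and $\phi_j(x_i)$ is not spanned, *swap*: put $\phi_j(x_i)$ and the transition in the first slot whose coefficient exceeds 2 in absolute value.
3. Close each level $j$ at which $\phi_j(x)$ is spanned. Repeat from step 2 until all levels are closed or $b$ transitions have been read.
4. Let $j^*$ be the largest closed level. Return its stored transitions, with the coefficients $\lambda_a$ of $\phi_{j^*}(x)$ on their slots. If no level closed, set $j^*=-1$ and return nothing.

A closed level holds at least one transition, because the constant monomial equals $1>2\delta$. Let $\lambda^0_a$ be 1 for the first returned transition and 0 for the others. Put $\lambda_a^1=\lambda_a-\lambda_a^0$, so that $\sum_a|\lambda_a^1|\le3D$.

A *pattern* is a pair $(t,\mathcal I)$ with $0\le t<H$, $\mathcal I\subseteq\{0,\dots,t\}$ and $|\mathcal I|\le2\lceil\beta\rceil$. Define

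$$
Z=\sum_{(t,\mathcal I)}\gamma^t(3D)^{|\mathcal I|}\le CJ^{2\lceil\beta\rceil+1}.
$$

**Algorithm 2: Episode**

1. Skip a number of transitions drawn uniformly from $[\Delta]$.
2. Draw a pattern with probability $\gamma^t(3D)^{|\mathcal I|}/Z$. Draw $x\sim\rho$ and set $\xi=1$.
3. For $i=0,\dots,t$:
   - Run Query$(x)$. Put $w_a=\lambda_a^1/(3D)$ if $i\in\mathcal I$, and $w_a=\lambda^0_a$ otherwise.
   - Choose transition $a$ with probability $|w_a|$. With the remaining probability, stop and return the score 0.
   - Multiply $\xi$ by the sign of $w_a$, and move $x$ to the successor of transition $a$.
4. Multiply $\xi$ by the reward of the last chosen transition, and return the score $\xi$.

A *lane* runs $N$ consecutive episodes within one pass. Episodes not completed when the log ends score 0. We run $L\le n$ lanes on the same log with independent randomness, and output

$$
\hat v=\frac{Z}{LN}\sum_{\text{all episodes}}\xi .
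$$

A slot stores $\bar x_i$, the rounded successor, and the reward randomly rounded to $\pm1$ with its mean preserved. A query depends on $x$ only through $\bar x$, so rounding the successor changes nothing. When $J\le C\log n$, each lane uses $O(\log^2n)$ bits and the running total uses $O(\log n)$ bits. Lanes can be distributed freely among passes. Hence, for a constant $C_1$, an $(M,K)$-procedure can run

$$
L=\min\{n,\ K\lfloor M/(C_1\log^2n)\rfloor\}\tag{2}
$$

lanes.

### 3.2 Finite-Sample Error Bounds

**Assumption 3.1 (Completeness).** $\|T^\pi f\|_{C^\beta}\le V_{\max}$ for every Borel $f$ with $\|f\|_\infty\le V_{\max}$.

Anonymous (2020) imposes this for quantized ReLU networks of all sizes. The two forms are equivalent, because such networks approximate continuous functions uniformly and Hölder balls are closed under pointwise limits. The assumption gives

$$
\|r\|_{C^\beta}\le V_{\max},\qquad \|\Gamma f\|_{C^\beta}\le\|f\|_\infty .\tag{3}
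$$

**Assumption 3.2 (Coverage).** $\rho\le\kappa\mu$, and $P^\pi(\cdot|x)\le\kappa\mu$ for every $x$.

This is the bounded transition density condition of Munos and Szepesvári (2008), imposed for the target policy. It is stronger than a bound on that policy's discounted occupancy. It does not require $\mu$ to have a density, or any density ratio to be smooth.

The minimax error is

$$
\mathcal R(n,M,K)=\sup_{\rho,\pi}\ \inf_{(M,K)\text{-procedures}}\ \sup\ \mathbb E|\hat v-v^\pi|,
$$

where the inner supremum is over MDPs and distributions $\mu$ satisfying both assumptions. Throughout, $2\le\kappa\le n$ and $n\ge3$.

The first two propositions analyze the algorithm under these assumptions. In both, $\xi$ is the score of one episode on an unending log.

**Proposition 1 (Bias).** *There is a constant $J_0$ such that, for $J\ge J_0$,*
$$|Z\,\mathbb E\xi-v^\pi|\le CJ^3h^\beta .$$

**Proposition 2 (Reusing the log).** *If $n\ge8Hb\log n$, then*
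$$
\mathbb E|\hat v-Z\,\mathbb E\xi|\le CZJ^3\Big((\bar nLh^d)^{-1/2}+\bar n^{-1/2}\Big).
$$

Thus lanes that share one log behave as if each had its own, until the error reaches $\bar n^{-1/2}$.

The lower bound rests on a testing problem. Let $\sigma$ be uniform on $\{\pm1\}^k$. Given $\sigma$, draw $m$ independent *records*

$$
(j_i,\ y_i,\ j_i',\ \sigma_{j_i'}).
$$

Here $j_i,j_i'$ are independent and uniform on $[k]$, and the *label* $y_i\in\{\pm1\}$ has conditional mean $\theta\epsilon\sigma_{j_i}$. The task is to decide whether $\theta=0$ or $\theta=1$. In the MDP, the first half of a record will be a noisy reward, and the second half will reveal where the dynamics go.

**Proposition 3 (Testing with many passes).** *Let $m\ge4$ be a power of two and let $k\le m$. There is an absolute constant $c>0$ such that, if*
$$
\epsilon^2\le \frac{c\,k}{mMK\log^5m},
$$
*then the final state of any $(M,K)$-procedure on the records has laws under $\theta=0$ and $\theta=1$ within total variation $1/10$.*

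**Proposition 4 (Lower bounds for OPE).**

*(a) If $MK\le\bar n^{2\beta/d}$, then $\mathcal R\ge c\,(\bar nMK)^{-\beta/(2\beta+d)}/\log^{5/2}n$.*

*(b) For all $M,K$, we have $\mathcal R\ge c\,\bar n^{-1/2}$.*

*(c) For all $M,K$, we have $\mathcal R\ge c\,\bar n^{-\beta/d}/\log^Cn$.*

*Parts (a) and (b) hold even if the procedure is given $\mu$.*

These results combine into our main theorem.

**Theorem 1.** *Let*
$$
\psi=\bar n^{-1/2}+\bar n^{-\beta/d}+(\bar nMK)^{-\frac{\beta}{2\beta+d}} .
$$
*For every $\beta>0$, $K\ge1$ and $M\ge C_1\log^2n$,*
$$
\frac{c\,\psi}{\log^Cn}\ \le\ \mathcal R(n,M,K)\ \le\ C\,\psi\log^Cn .
$$
*The lower bound holds for every $M\ge1$. If $\beta\ge d/2$ or $MK\le\bar n^{2\beta/d}$, it holds even when $\mu$ is known.*

*Proof.* The third term of $\psi$ is at least the second exactly when $MK\le\bar n^{2\beta/d}$. The first is at least the second when $\beta\ge d/2$. So Proposition 4 gives all the lower bounds.

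For the upper bound, take $L$ from (2). Choose the largest $J\ge J_0$ with $h^{-(2\beta+d)}\le\bar nL$ and $8Hb\log n\le n$. Then $J\le C\log n$, and Propositions 1 and 2 bound the error by $C(h^\beta+\bar n^{-1/2})\log^Cn$. By maximality,

$$
h^\beta\le C(\bar nL)^{-\frac\beta{2\beta+d}}+C(\log^4n/\bar n)^{\min\{1,\beta/d\}} .
$$

If $L<n$, then $L\ge cMK/\log^2n$. If $L=n$, use $2\beta/(2\beta+d)\ge\min\{1/2,\beta/d\}$. Either way the right side is at most $C\psi\log^Cn$. If no $J$ is admissible, that right side is at least a constant, and the output 0 suffices. ∎

**Corollary 1.** *Fix $\kappa$ and let $M\ge C_1\log^2n$. Whether or not $\mu$ is known:*

1. *If $MK$ is polylogarithmic, the minimax error is $\tilde\Theta(n^{-\beta/(2\beta+d)})$.*
2. *For $\beta\ge d/2$, error $\tilde O(n^{-1/2})$ is attainable if and only if $MK=\tilde\Omega(n^{d/(2\beta)})$.*
3. *For $\beta\ge d/2$, a network method as in Section 2.3 with $W\asymp n^{d/(2\beta+d)}$ needs $\tilde\Omega\big(n^{d^2/(2\beta(2\beta+d))}\big)$ epochs to attain that error.*

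For example, take $\beta=d$. Polylogarithmic memory and one pass give error $n^{-1/3}$. With the memory of $n^{1/3}$ weights and polylogarithmically many passes, the best error is $n^{-4/9}$. At that size, reaching $n^{-1/2}$ takes $n^{1/6}$ passes.

## 4 Discussion

Theorem 1 describes what a large model contributes to OPE under smoothness assumptions. Its memory lets a procedure connect transitions that are close in $\mathcal X$ but far apart in the log. Extra passes do the same job at the same price. Gradient training costs about $nWK$ operations, so the theorem also bounds how fast its error can fall with training cost. It is not a lower bound on the running time of arbitrary algorithms.

Several questions remain open. The lower bound assumes the same order in each pass, so it does not cover reshuffling between epochs or random replay. The upper bound uses Assumption 3.2, and we have not proved it under discounted concentrability alone. We have not determined the rate for known $\mu$ when both $\beta<d/2$ and $MK>\bar n^{2\beta/d}$. We have also not optimized the logarithms or the dependence on $\gamma$.

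## Appendix A. Proofs

### A.1. Proof of Proposition 1

**Step 1: Waiting times.** By Cramer's rule, a swap more than doubles the absolute determinant of the basis. This determinant starts at $\delta^D$ and never exceeds $D^{D/2}$. So each level swaps at most $\Lambda$ times.

Let $\tau_j(x)$ be the number of reads until level $j$ closes, ignoring the cutoff $b$. Fix a level-$j$ cube $Q$ and run the swap rule on it forever. This process does not depend on $x\in Q$. Let $O_t\subseteq Q$ be the set of points whose features are not spanned after $t$ reads.

The event $\tau_j(x)>t$ implies $x\in O_t$. Also, $\mu(O_t)$ is the conditional probability of a swap at read $t+1$. Hence

$$
\int_Q\mathbb E\tau_j(x)\,\mu(dx)\le\sum_{t\ge0}\mathbb E\mu(O_t)\le\Lambda .\tag{4}
$$

**Step 2: One query.** Let $x_a$ be the unrounded starting points of the transitions returned by Query$(x)$. Define

$$
Sg(x)=\mathbb E\sum_a\lambda_ag(x_a).
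$$

Define $S_0,S_1$ likewise from $\lambda^0,\lambda^1$. Then $S=S_0+S_1$, and $S_0$ does not increase the sup norm.

Let $\|g\|_{C^\beta}\le1$. On a level-$j$ cube, Taylor's theorem gives $\vartheta\in[-1,1]^D$ with $|g-\langle\vartheta,\phi_j\rangle|\le C2^{-j\beta}$. This bound includes the rounding error, which is at most $Ch^{\alpha\lceil\beta\rceil}\le Ch^\beta$. Slots without transitions contribute at most $2D\delta$ to $\langle\vartheta,\phi_j(x)\rangle$. Therefore

$$
\Big|\sum_a\lambda_ag(x_a)-g(x)\Big|\le C2^{-j^*\beta},\qquad 
\Big|\sum_a\lambda^0_ag(x_a)-g(x)\Big|\le C2^{-j^*\alpha}.
$$

Both bounds also hold when $j^*=-1$.

Draw $x$ from a probability measure $\nu\le\kappa\mu$. By (4) and Markov's inequality,

$$
\Pr(j^*=j-1)\le\Pr(\tau_j>b)\le\kappa\Lambda2^{jd}/b .
$$

The choice of $b$ now gives

$$
\mathbb E2^{-j^*\beta}\le h^\beta+\frac{2^\beta\kappa\Lambda}b\sum_{j=0}^J2^{j(d-\beta)}\le Ch^\beta .
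$$

Jensen's inequality gives $\mathbb E2^{-j^*\alpha}\le Ch^\alpha$. Thus, for every such $\nu$,

$$
\nu|Sg-g|\le Ch^\beta\|g\|_{C^\beta},\qquad \nu|S_1g|\le Ch^\alpha\|g\|_{C^\beta}.\tag{5}
$$

**Step 3: Products.** Let $(E,\eta)$ be either $(S-\mathrm{Id},h^\beta)$ or $(S_1,h^\alpha)$. Suppose $l\ge1$ of the operators $U_0,\dots,U_t$ equal $E$ and the others do not increase the sup norm. Then

$$
|\rho\,U_0\Gamma U_1\cdots\Gamma U_t\,r|\le C^l\eta^{\lceil l/2\rceil}.\tag{6}
$$

To see this, group the first, third, fifth, and subsequent odd occurrences of $E$ with their two neighbouring factors. These groups are disjoint. By (3), (5) and Assumption 3.2, $\|\Gamma E\Gamma f\|_\infty\le C\eta\|f\|_\infty$. The corresponding bound also holds when the left neighbour is $\rho$ or the right neighbour is $r$. Each remaining occurrence of $E$ has operator norm at most $C$.

**Step 4: Summation.** A query selects transitions using only their starting points. Given these points, the reward and successor of a selected transition keep their original conditional laws. The next query reads fresh data. Consequently,

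$$
Z\,\mathbb E\xi=\sum_{(t,\mathcal I)}\rho\,U_0\Gamma U_1\cdots\Gamma U_t\,r,
$$

where $U_i=S_1$ for $i\in\mathcal I$ and $U_i=S_0$ otherwise.

Without the restriction on $|\mathcal I|$, this sum would equal $\sum_{t<H}\rho S(\Gamma S)^tr$. By (6), the omitted terms total at most

$$
H\sum_{l>2\lceil\beta\rceil}(CHh^{\alpha/2})^l\le h^\beta
$$

for $J\ge J_0$. Here we used $H\le CJ$ and $\alpha\lceil\beta\rceil\ge\beta$.

Next expand $S=\mathrm{Id}+(S-\mathrm{Id})$. By (6), for $t<H$ and $J\ge J_0$,

$$
|\rho S(\Gamma S)^tr-\rho\Gamma^tr|\le\sum_{l\ge1}(CH)^lh^{\beta\lceil l/2\rceil}\le CH^2h^\beta .
$$

Sum over $t<H$ and add the tail $\gamma^HV_{\max}\le Ch^\beta$. ∎

### A.2. Proof of Proposition 2

Extend the log to an infinite i.i.d. sequence and let every lane finish. Within a lane, episodes start at stopping times, so they are i.i.d.

**Step 1: Lanes finish in time.** At each step of a walk, the query point has a sub-probability law bounded by $\kappa\mu$ and is independent of the unread data. By (4), the expected length of that query is at most $\kappa(J+1)\Lambda h^{-d}$. So an episode has expected length at most $2\Delta$. Its length never exceeds $2Hb$.

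The total length of a lane thus has mean at most $n/4$. Using $\mathbb Ee^Y\le e^{(e-1)\mathbb EY}$ for $Y\in[0,1]$, it exceeds $n$ with probability at most $e^{-n/(4Hb)}\le1/n$. Extending the log therefore changes $\hat v$ by at most $Z/n$ in expectation.

**Step 2: An episode rarely reacts to a given transition.** For one episode, let $A_t$ be the set of starting points that would cause a swap at its $t$-th read. This set is determined before that read. It is empty during the initial skip and after the episode ends. Counting swaps gives

$$
\mathbb E\sum_t\mu(A_t)\le H(J+1)\Lambda .\tag{7}
$$

The same bound holds for the remainder of an episode, conditionally on its past.

A point $z$ belongs to $A_t$ only while some level $j$ is open in a query from $c_j(z)$. By (4), the expected number of such reads is at most $\kappa H(J+1)\Lambda$. Averaging over the initial skip gives

$$
\Pr(z\in A_t)\le\kappa H(J+1)\Lambda/\Delta\le h^d\qquad\text{for all }z,t.\tag{8}
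$$

**Step 3: Covariance of two lanes.** View two lanes as running simultaneously, and take one episode from each. Condition on the history when the later episode begins, before it draws its skip. Break ties by lane number. If the earlier episode has ended, the product of the two centered scores has conditional mean zero.

Otherwise, compare the true continuation with one in which the episodes read independent logs. In the independent continuation the product again has mean zero. Let $A_t$ and $A'_t$ be the sets from Step 2 for the earlier and later episodes, with time now counted from the start of the later one.

An episode effectively observes the transition if its starting point lies in its set, and a blank otherwise. Given the past, the laws of the pair of observations in the two continuations differ in total variation by at most

$$
2\mu(A_t\cap A'_t)+2\mu(A_t)\mu(A'_t).
$$

Indeed, the shared law exceeds the independent law by at most $\mu(A_t\cap A_t')$ on each of the events "two blanks" and "no blank". It exceeds it by at most $\mu(A_t)\mu(A'_t)$ on each of the other two events.

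Couple the continuations read by read. The probability that they ever differ is at most the expected sum of these bounds in the independent continuation. There $A_t$ and $A'_t$ are independent, so (7) and (8) bound the sum by $4h^dH(J+1)\Lambda$. Scores are bounded, so the product of centered scores has conditional mean at most $CJ^3h^d$ in absolute value.

Each episode begins during at most one episode of the other lane. The two lane totals therefore have covariance at most $CNJ^3h^d$. Since $1/N\le CJ^3/(\bar nh^d)$,

$$
\operatorname{Var}(\hat v/Z)\le\frac1{LN}+\frac{CJ^3h^d}N\le\frac{CJ^3}{\bar nLh^d}+\frac{CJ^6}{\bar n}.
$$

Combining this with Step 1 proves the claim. ∎

### A.3. Proof of Proposition 3

Let $q=\lceil C_0\log m\rceil$ for a large absolute constant $C_0$, and put $\delta_0=2e^{-q/2}+k/q!$. Taking $c$ small ensures $q\epsilon\le1/2$.

**Step 1: Intermediate laws.** Choose $l_*$ with $2^{l_*}\le k<2^{l_*+1}$. For $0\le l\le l_*$, divide the records into consecutive blocks of length $2^l$. For a block $B$, let $F_B=\{j'_i:i\in B\}$ be the indices whose signs it reveals.

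Under the law $\mathsf P_l$, each block has its own sign vector. This vector equals $\sigma$ on $F_B$, and consists of independent fair *private signs* elsewhere. The label $y_i$ has mean $\epsilon$ times the block's sign at $j_i$. The rest of each record is unchanged.

Write $\mathsf P_{-1}$ for the law with $\theta=0$ and $\mathsf P_{l_*+1}$ for the law with $\theta=1$. The laws $\mathsf P_{-1}$ and $\mathsf P_0$ differ only on labels with $j_i=j'_i$. Their squared Hellinger distance is at most $m\epsilon^2/k$.

**Step 2: Switches.** A *switch* on a block $B$ replaces its private signs on $G\setminus F_B$ by signs $t_j$, for a specified set $G$ and vector $t$. Two sibling blocks $B_1,B_2$ pass from their law under $\mathsf P_l$ to their law under $\mathsf P_{l+1}$ by two switches:

1. Switch $B_1$ with $G=F_{B_2}$ and $t=\sigma$.
2. Switch $B_2$ with $G=\{j_i,j_i':i\in B_1\}$ and with $t$ the new sign vector of $B_1$.

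Afterwards, both blocks use $\sigma$ on $F_{B_1}\cup F_{B_2}$. Every other index that occurs has one independent fair sign, common to both blocks. This is the required law.

A block passes from $\mathsf P_{l_*}$ to $\mathsf P_{l_*+1}$ by one switch, with $G=[k]$ and $t=\sigma$.

All three kinds of switch have the following properties:

- Given all indices and $\sigma|_{F_B}$, the signs $(t_j)_{j\in G\setminus F_B}$ are independent and fair.
- The indices $(j_i)_{i\in B}$, the private signs of $B$ and its label noise are independent of $\sigma$, $t$, $(j'_i)_{i\in B}$ and the records outside $B$, taken jointly.

**Step 3: The cost of a switch.** Let $\ell=|B|\le k$. Put $p=1$ for the last kind of switch, and $p=\min\{1,4q\ell/k\}$ for the other two. The *outside view* consists of $\sigma$ and all memory states except those strictly inside $B$. We claim that its laws before and after the switch satisfy

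$$
d_H^2\le Cq^2\epsilon^2pMK+C\delta_0 .\tag{9}
$$

We simulate the procedure with two parties. For each $j\in[k]$ independently, Alice receives $U_j=(a_j,\omega_j)$ and Bob receives $V_j=(b_j,z_j)$. The variables $a_j,b_j\sim\mathrm{Bernoulli}(p)$ and the fair sign $\omega_j$ are independent. The vector $z_j$ consists of $q$ conditionally independent $\pm1$ coins. Their common mean is $\epsilon\omega_j$ if $a_jb_j=1$, and $\epsilon$ times a fresh fair sign otherwise.

The density of $(U_j,V_j)$ with respect to the product of its marginals is

$$
1+a_j\omega_j\,b_j\tanh\Big(\operatorname{artanh}(\epsilon)\sum_{u=1}^qz_{j,u}\Big).
$$

The hyperbolic tangent has mean zero and absolute value at most $q\epsilon$. So Lemma 1 applies with $\varrho=q\epsilon$.

The parties build the records as follows.

- They draw $(j_i',\sigma_{j_i'})_{i\in B}$ publicly.
- Alice draws the at most $2\ell$ indices that define $G$, if any, inside $\{j:a_j=1\}$. To do so, she draws an i.i.d. uniform sequence in $[k]$ and relabels its distinct values by a uniformly random injection into that set.
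- Bob draws $(j_i)_{i\in B}$ inside $\{j:b_j=1\}$ in the same way.
- Alice sets $t_j=\omega_j$ on $G\setminus F_B$. She draws the rest of $\sigma$ and the outside records from their conditional law, given the indices and signs fixed by her or publicly.
- For $j\in F_B$, Bob generates labels from the public sign. For other $j$, he uses successive entries of $z_j$.

The construction can fail if $p<1$ and one of the two sets has fewer than $2\ell$ elements. By a Chernoff bound, this has probability at most $2e^{-q/2}$. Off this event, symmetry makes the generated indices independent and uniform. It can also fail if Bob uses an index more than $q$ times, which has probability at most $k\binom\ell qk^{-q}\le k/q!$. A party whose construction fails uses arbitrary data.

If Bob uses $j\in G\setminus F_B$, then $a_j=b_j=1$, so his labels have mean $\epsilon t_j$. If $j\notin G\cup F_B$, Alice never uses $\omega_j$, so his labels follow a private sign. The simulation therefore has the law after the switch, up to total variation $\delta_0$. If $U$ and $V$ are instead independent with the same marginals, it has the law before the switch, up to $\delta_0$.

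The parties now run the procedure, exchanging the state on entering and leaving $B$. The transcript $\Pi$ has $2MK$ bits. Given the public variables, its probability factors into a function of $U$ and a function of $V$. Given also $(U,\Pi)$, the law of the outside view does not depend on $V$. Lemma 1, data processing and the triangle inequality prove (9).

**Step 4: Summing over blocks and scales.** Fix $0\le l<l_*$. Given $\sigma$, blocks of length $2^{l+1}$ are independent under both $\mathsf P_l$ and $\mathsf P_{l+1}$. Apply Lemma 2 to the states at their boundaries, and average over $\sigma$.

Changing one block takes two switches, and these boundary states belong to both outside views. By (9), the laws of $(\sigma,\text{final state})$ under $\mathsf P_l$ and $\mathsf P_{l+1}$ therefore satisfy

$$
d_H^2\le C\frac m{2^l}\Big(q^2\epsilon^2\frac{q2^l}kMK+\delta_0\Big)\le Cq^3\epsilon^2\frac{mMK}k+Cm\delta_0 .
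$$

The same bound holds for $l=l_*$, where there are at most $2m/k$ blocks and $p=1$.

There are at most $q$ steps from $\mathsf P_{-1}$ to $\mathsf P_{l_*+1}$. By the triangle inequality, the final states under $\theta=0$ and $\theta=1$ satisfy

$$
d_H^2\le Cq^5\epsilon^2mMK/k+Cq^2m\delta_0 .
$$

Choosing $C_0$ large and then $c$ small makes this at most $1/200$. Hence $\mathrm{TV}\le1/10$. ∎

### A.4. Proof of Proposition 4

For any $k'$, a slightly perturbed grid gives $k'$ points in $[1/2,1]^d$ that are $c(k')^{-1/d}$-separated and have distinct states. Let $\pi$ choose the corresponding action at each of these states, and let $\rho$ be uniform on the points.

Using disjoint smooth bumps, any values of size at most $c(k')^{-\beta/d}$ at the points extend to a function $r$ with $\|r\|_{C^\beta}\le1$ and $r(0)=0$. Rewards are $\pm1$ with mean $r$. We write $\mathbf 1_x$ for the point mass at $x$.

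**Part (a).** Take a power of two $m\in[40\bar n,80\bar n)$, and set

$$
k=\lceil(\bar nMK)^{d/(2\beta+d)}\rceil,\qquad \epsilon=c\,k^{-\beta/d}/\log^{5/2}m .
$$

The hypothesis gives $k\le m$. For small $c$, Proposition 3 applies.

Use $2k$ points $x_{j,e}$, with $j\in[k]$ and $e=\pm1$. Let $\nu_\sigma$ be uniform on $\{x_{j,\sigma_j}:j\in[k]\}$. Writing $x^{(1)}$ for the first coordinate of $x$, define

$$
r(x_{j,e})=\theta\epsilon e\sigma_j,\qquad P^\pi(\cdot|x)=\frac{x^{(1)}}2\nu_\sigma+\Big(1-\frac{x^{(1)}}2\Big)\rho,\qquad \mu=\frac2\kappa\rho+\Big(1-\frac2\kappa\Big)\mathbf 1_0 .
$$

The distribution $\mu$ does not depend on $(\theta,\sigma)$. Coverage holds because $\nu_\sigma\le2\rho\le\kappa\mu$. Completeness holds because $P^\pi f$ is affine in $x^{(1)}$, with values and slope bounded by $\|f\|_\infty$. This gives $\|T^\pi f\|_{C^\beta}\le1+\gamma V_{\max}=V_{\max}$.

We have $\rho r=0$ and $P^\pi r(x)=\theta\epsilon x^{(1)}/2\ge0$. So $v^\pi=0$ when $\theta=0$, and $v^\pi\ge\gamma\epsilon/4$ when $\theta=1$.

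Records simulate the log. With probability $1-2/\kappa$, emit a transition from $0$, whose law is known. Otherwise take the next record $(j,y,j',\sigma_{j'})$ and a fair sign $e$, and emit $x=x_{j,e}$ with reward $ey$. Its successor is $x_{j',\sigma_{j'}}$ with probability $x^{(1)}/2$, and is drawn from $\rho$ otherwise.

Condition on all the auxiliary randomness, so that it is the same in every pass. With probability at least $19/20$, at most $m$ records are needed. Any $(M,K)$-procedure on the log is then an $(M,K)$-procedure on $m$ records. Its output laws under $\theta=0$ and $\theta=1$ are thus within total variation $3/20$. Thresholding the output at $\gamma\epsilon/8$ shows that its worst-case error is at least $c\epsilon$.

**Part (b).** Use one point $x$. Take $P^\pi(\cdot|x')=\rho$ for all $x'$, $\mu=\rho/\kappa+(1-1/\kappa)\mathbf 1_0$, and $r(x)=\pm c\bar n^{-1/2}$. The two laws of the log have KL divergence $O(c^2)$, and the values differ by at least $2c\bar n^{-1/2}$. Pinsker's inequality and thresholding at zero give the claim.

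**Part (c).** Let $q=\lceil C_2\log n\rceil$ and use $k=\lceil C_3q^6\bar n\rceil$ points $x_j$. Choose $C_3$ large, and then $C_2$ large. For $i\in[q]$, put

$$
w_i=(-1)^{i+1}\binom{2q}{q+i}\Big/\binom{2q}q .
$$

A finite difference of order $2q$ annihilates polynomials of smaller degree. Hence $\sum_iw_i=1/2$, and $\sum_iw_ii^{2l}=0$ for $1\le l<q$.

Draw i.i.d. pairs $(u_j,\sigma_j)$ as follows, with $\eta=1/(100q^2)$.

- With probability $1-\eta$, take $u_j=1$ and a fair sign $\sigma_j$.
- Otherwise draw $i$ uniformly from $[q]$, take $u_j=i^2$, and give the sign $\sigma_j$ mean $w_ie^{i^2/q^2-1}\in[-1,1]$.

For $\theta=\pm1$ and $\epsilon=ck^{-\beta/d}$, set

$$
r(x_j)=\theta\epsilon\sigma_j,\qquad P^\pi(\cdot|x)=\rho,\qquad \mu\propto\sum_ju_j\mathbf 1_{x_j}+\frac{\kappa k}4\mathbf 1_0 .
$$

Completeness always holds. Coverage holds if $\sum_ju_j\le3k/2$. This has probability at least $49/50$, since $u_j\ge1$ and $\mathbb E(u_j-1)\le1/100$.

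Generate the log as the first $n$ arrivals of a Poisson process whose intensity is the unnormalized measure above. With probability at least $0.99$, the point $0$ alone has $n$ arrivals by time $q^{-2}$. Let $N_j$ count arrivals at $x_j$ by that time. Its conditional mean is at most one, so $\Pr(N_j\ge q)\le1/q!$. Moreover,

$$
\mathbb E[\sigma_j;\,N_j=l]=\frac{\eta}{e\,q\,l!}\sum_iw_i(i/q)^{2l}.
$$

This vanishes for $1\le l<q$. Unless some $N_j\ge q$, the signs at all observed points are therefore conditionally independent and fair, and the data do not depend on $\theta$. So the two prior mixtures of the log are within total variation $0.01+k/q!\le0.1$.

The case $l=0$ gives $\mathbb E\sigma_j\ge\eta/(2eq)-1/q!\ge cq^{-3}$. By Chebyshev's inequality, with probability at least $0.9$ coverage holds and

$$
\theta v^\pi=\frac{\epsilon}{(1-\gamma)k}\sum_j\sigma_j\ge c\epsilon q^{-3}.
$$

The two error probabilities of the test $\operatorname{sign}(\hat v)$ sum to at least $0.9$. At least $0.7$ of this sum comes from such instances. Hence $\mathcal R\ge c\epsilon q^{-3}\ge c\bar n^{-\beta/d}/\log^Cn$. ∎

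## Appendix B. Supporting lemmas

**Lemma 1 (Sparse correlations).** *Let $(U_j,V_j)_{j\le k}$ be i.i.d. finite-valued pairs with law*
$$
P(u,v)=P(u)P(v)\big(1+\varrho\,\varphi(u)\chi(v)\big),\qquad 0\le\varrho\le1/2 .
$$
*Suppose that $\varphi,\chi$ have mean zero, and that $|\varphi|\le a$ and $|\chi|\le b$ for indicators $a(u),b(v)$ of mean $p$. Let $\Pi$ take at most $2^w$ values, with $\Pr(\Pi=t\mid U,V)=f_t(U)g_t(V)$ for nonnegative $f_t,g_t$. Let $\bar P$ be the law obtained by making $U,V$ independent and keeping this channel. Then*
$$
\mathrm{KL}(P_{U\Pi}\|\bar P_{U\Pi})\le1280\,\varrho^2p\,w .
$$

*Proof.* Under $\bar P$, the variables $U$ and $V$ are independent given $\Pi$. The chain rule gives

$$
I(U;V)=\mathrm{KL}(P_{U\Pi}\|\bar P_{U\Pi})+\mathbb E\,\mathrm{KL}(P_{V|U\Pi}\|\bar P_{V|\Pi}).
$$

The last term is at least $I(U;V|\Pi)$. It therefore suffices to bound

$$
\Phi:=I(U;V)-I(U;V|\Pi)=I(\Pi;U)-I(\Pi;U|V).
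$$

*One coordinate.* Let $k=1$. Given $\Pi$, the law of $(U,V)$ under $\bar P$ is a product $\nu_1\otimes\nu_2$. Put

$$
x=\nu_1a,\quad y=\nu_2b,\quad m_1=\nu_1\varphi,\quad m_2=\nu_2\chi,\quad z=1+\varrho m_1m_2\ge1/2 .
$$

Then $z=dP_\Pi/d\bar P_\Pi$. The posterior under $P$ is $Q=(\nu_1\otimes\nu_2)(1+\varrho\varphi\chi)/z$. Its mutual information equals

$$
\mathrm{KL}(Q\|\nu_1\otimes\nu_2)-\mathrm{KL}(Q_U\|\nu_1)-\mathrm{KL}(Q_V\|\nu_2).
$$

The first term has expectation $I(U;V)-\mathbb E\log z$. Bounding each KL divergence by the chi-square divergence, we obtain

$$
\Phi=\mathbb E\big[\log z+\mathrm{KL}(Q_U\|\nu_1)+\mathrm{KL}(Q_V\|\nu_2)\big]
\le\varrho^2\,\bar{\mathbb E}\big[m_1^2m_2^2+2xm_2^2+2ym_1^2\big].\tag{10}
$$

Let $\mathsf D=\mathrm{KL}(\nu_1\|P_U)+\mathrm{KL}(\nu_2\|P_V)$. Then $\bar{\mathbb E}\mathsf D$ is the mutual information of $\Pi$ and $(U,V)$ under $\bar P$. Since $P\ge\bar P/2$, concavity in the input law gives $\bar{\mathbb E}\mathsf D\le2I(\Pi;UV)$.

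We have $m_1^2\le x$ and $m_2^2\le y$, and Pinsker's inequality gives $m_2^2\le2\mathsf D$. Data processing to the indicators gives

$$
\mathsf D\ge\frac{(x-p)^2}{2\max\{x,p\}}+\frac{(y-p)^2}{2\max\{y,p\}} .
$$

In particular, $\mathsf D\ge(x-p)/4\ge x/8$ when $x>2p$.

Let $G=(x-p)(y-p)$. Since $a$ and $b$ are independent under $\bar P$, both before and after conditioning on $\Pi$, we have $\bar{\mathbb E}G=0$. Suppose $x>p>y$. If $x\le2p$, the arithmetic–geometric mean inequality gives $|G|\le2p\mathsf D$. If $x>2p$, then $|G|\le p(x-p)\le4p\mathsf D$. The case $y>p>x$ is symmetric. Therefore

$$
\bar{\mathbb E}G_+=\bar{\mathbb E}G_-\le4p\,\bar{\mathbb E}\mathsf D .
$$

Now bound $xm_2^2$ in three cases:

- If $x\le2p$, then $xm_2^2\le4p\mathsf D$.
- If $x>2p\ge y$, then $xm_2^2\le2px\le16p\mathsf D$.
- If $x,y>2p$, then $xm_2^2\le xy\le4G$.

Thus $\bar{\mathbb E}[xm_2^2]\le32p\,\bar{\mathbb E}\mathsf D$, and the same holds for $ym_1^2$. By (10),

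$$
\Phi\le\eta\,I(\Pi;UV),\qquad\eta=320\varrho^2p .\tag{11}
$$

*Many coordinates.* If $\eta>1/2$, the bound $\Phi\le w$ suffices. Otherwise put $W_j=(U_{<j},V_{>j})$ and

$$
e_j=I(\Pi;U_jV_j|W_j),\qquad \alpha_j=I(\Pi;U_j|V_jW_j),\qquad \alpha'_j=I(\Pi;V_j|U_jW_j).
$$

Given $W_j$, the pair $(U_j,V_j)$ keeps its law. Its channel to $\Pi$ still factors, because $U_{>j}$ and $V_{<j}$ are conditionally independent. So (11) gives $e_j-\alpha_j-\alpha'_j\le\eta e_j$, and hence

$$
e_j-\alpha_j-\alpha'_j\le2\eta(\alpha_j+\alpha'_j).
$$

Independence across coordinates gives

$$
e_j-\alpha'_j\ge I(\Pi;U_j|U_{<j}),\qquad \alpha_j\le I(\Pi;U_j|U_{<j},V),\qquad \alpha'_j\le I(\Pi;V_j|U,V_{>j}).
$$

Summing with the chain rule,

$$
\Phi\le\sum_j(e_j-\alpha_j-\alpha'_j)\le2\eta\big(I(\Pi;U|V)+I(\Pi;V|U)\big)\le4\eta w .\qquad∎
$$

**Lemma 2 (Jayram, 2009; Braverman et al., 2016).** *Suppose a stream consists of $u$ independent blocks, where $u$ is a power of two, and each block has an old law and a new law. For $A\subseteq[u]$, let $P_A$ be the law of a procedure's states at all block boundaries in all passes, when exactly the blocks in $A$ follow their new laws. Then*
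$$
d_H^2(P_\emptyset,P_{[u]})\le4\sum_{i=1}^ud_H^2(P_\emptyset,P_{\{i\}}).
$$

*Proof.* The probability of a list of boundary states is a product with one factor per block. For disjoint $A,B$, this gives $P_AP_B=P_\emptyset P_{A\cup B}$ pointwise. Hence $d_H(P_A,P_B)=d_H(P_\emptyset,P_{A\cup B})$.

Let $A_1,\dots,A_v$ partition $[u]$, with $v$ even. Since $d_H$ is a Euclidean distance,

$$
\sum_{i<j}d_H^2(P_{A_i},P_{A_j})\le v\sum_id_H^2(P_\emptyset,P_{A_i}).
$$

A uniformly random perfect matching contains each pair with probability $1/(v-1)$. So the sets can be merged in pairs while multiplying $\sum_id_H^2(P_\emptyset,P_{A_i})$ by at most $v/(v-1)$. Start from singletons and repeat. The total factor is at most $\prod_{i\ge1}(1-2^{-i})^{-1}<4$. ∎
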